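# Unbiasedness of linear order-statistic inequality index estimators: A finite-order characterization of gamma populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural estimators of linear order-statistic inequality indices are known to be exactly unbiased for gamma populations. This paper proves a converse in which the order of the indices is fixed. For every $\delta>0$ there is an integer $m$ such that a population with finite mean and Gini coefficient at least $\delta$ is gamma if and only if the estimators of order $m$ are unbiased at every sample size. Thus finitely many $S$-Gini estimators identify the gamma family. No density, smoothness or further moment condition is assumed. The theorem also gives a version of Lukacs's characterization in which independence is replaced by linear regression of the order statistics on the sum, in one sample of bounded size. In contrast, unbiasedness at finitely many sample sizes never characterizes the gamma family. The order $m$ is obtained by compactness and is not explicit.

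## 1. Introduction

A sample inequality index is a ratio, and its random denominator usually makes it biased. Gamma populations are an exception. Deltas (2003) found that the adjusted Gini estimator is unbiased for exponential data, and Baydil et al. (2025) proved this for every gamma law. Vila and Saulo (2026) extended the result to the linear order-statistic indices of order $m\ge2$,

$$
I_m=\frac1{m\mu}\sum_{k=1}^m a_k\,\mathbb E[X_{k:m}],\qquad \sum_{k=1}^m a_k=0,\quad a_1\le\dots\le a_m,
$$

and to their estimators based on $n\ge m$ independent observations,

$$
\widehat I_m=\frac{\mathbf 1_{\{S_n>0\}}}{m\overline X}\binom nm^{-1}\sum_{\mathbf i}\sum_{k=1}^m a_kX_{k:\mathbf i}.
$$

Here $\mu=\mathbb E[X]$, $S_n=n\overline X$, and $\mathbf i$ runs over the subsamples of size $m$. Vila, Saulo and Quintino (2026) later treated general homogeneous kernels.

Vila and Saulo (2025) asked how far this phenomenon extends beyond the gamma family. Shih (2025) cautioned that a single moment identity cannot be expected to force a gamma law. If all orders and all sample sizes are allowed, a converse can be assembled from known results. The tilting formula of de la Peña et al. (2025) and Vila and Saulo (2025) implies that every index is constant along the exponential tilts of the population. The full sequence of indices determines a law up to scale (Aaberge, 2000; Kleiber and Kotz, 2002). Finally, a density whose tilts are rescalings is gamma (Vila and Saulo, 2025). This argument fails at any fixed order, which controls only $m-1$ linear functionals of each Lorenz curve.

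Our main result, Theorem 6.1, shows that a fixed order is nevertheless enough. By a *population* we mean the law of a non-negative, non-degenerate random variable with finite mean. For each $\delta>0$ there is $m=m_\delta$ such that, among all populations with Gini coefficient $G\ge\delta$,

$$
\operatorname{Bias}(\widehat I_m,I_m)=0\ \text{ for all weights and all } n\ge m
\quad\Longleftrightarrow\quad X\text{ is gamma}.
$$

Discrete, singular and heavy-tailed populations are included.

The theorem also shows that, in the same class and for a single $n\ge m_\delta$, the relations

$$
\mathbb E[X_{k:n}\mid S_n]=b_kS_n,\qquad k=1,\dots,n,
$$

characterize the gamma laws. They say that the conditional mean of the sample Lorenz curve does not depend on total income. Lukacs (1955) requires the income shares to be independent of the total. Lin and Stoyanov (2025) obtain characterizations through Gini-type statistics, again under independence. Classical theorems on regression on the sum, such as Laha and Lukacs (1960) and Gordon (1973), use polynomial statistics, which lead to differential equations for the characteristic function. Order statistics lead to nonlinear, nonlocal equations. To our knowledge, no finite-order converse for these indices was known.

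The proof uses the compactness and linearization scheme familiar from regularity theory. Counterexamples of increasing order must approach a gamma law, and the linearized equations have no admissible solution. The difficulty is that the deviation from gamma could escape to ever higher frequencies, leaving nothing to linearize. We exclude this in two steps. The Gini equation limits how fast the Fourier transform of the deviation can grow. A finite difference over the rank level then cancels the nonlinear effect of the remaining high frequencies.

Section 2 translates unbiasedness into equations for the tilted laws, and Section 3 sets up the compactness argument. Sections 4 and 5 contain the frequency estimates. Section 6 proves the characterization and shows that infinitely many sample sizes are needed. Section 7 concludes.

## 2. Unbiasedness and exponential tilting

Let $F$ be a population with Laplace transform $L$. Write $\mathbb E_z$ for expectation under the tilted law $e^{-zx}F(dx)/L(z)$, and put

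$$
\mu(z)=\mathbb E_z[X],\qquad J_r(z)=\frac{\mathbb E_z[X_{1:r}]}{\mu(z)}.
$$

Then $1-J_r(0)$ is the $S$-Gini index of order $r$, and $G=1-J_2(0)$. For $2\le r\le m$, this index is $I_m$ with weights

$$
a_k=1-m\binom{m-k}{r-1}\Big/\binom mr .
$$

These $m-1$ weight vectors span all vectors with zero sum. The corresponding estimator is $(1-U_r/\overline X)\mathbf 1_{\{S_n>0\}}$, where $U_r$ is the average of the minima of all subsamples of size $r$. Consider the condition

$$
J_r(z)=c_r\quad\text{for all } z\ge0 \text{ and } 2\le r\le m, \tag{$C_m$}
$$

where the $c_r$ are constants.

**Proposition 2.1.** Each of the following implies $(C_m)$.

1. Every $\widehat I_m$ is unbiased for all $n$ in a set $\mathcal N\subset\{m,m+1,\dots\}$ with $\sum_{n\in\mathcal N}1/n=\infty$.
2. For some $n\ge m$ there are constants $b_k$ with $\mathbb E[X_{k:n}\mid S_n]=b_kS_n$ for $1\le k\le n$.

Moreover, $(C_m)$ implies $\mathbb P(X=0)=0$.

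*Proof.* As in de la Peña et al. (2025), write $1/S_n=\int_0^\infty e^{-zS_n}dz$. For the $S$-Gini estimator of order $r$, Tonelli's theorem gives

$$
\mathbb E[\widehat I_m]=n\int_0^\infty\{1-J_r(z)\}\mu(z)L(z)^n\,dz .
$$

Substituting $v=L(z)$, we obtain

$$
\operatorname{Bias}(\widehat I_m,I_m)=\int_0^1\Big[\{1-J_r(L^{-1}(v))\}\mathbf 1_{\{v>\mathbb P(X=0)\}}-\{1-J_r(0)\}\Big]nv^{n-1}dv. \tag{2.1}
$$

By the Müntz–Szász theorem, the functions $v^{n-1}$, $n\in\mathcal N$, span a dense subspace of $L^2(0,1)$. Under the first assumption the bracket therefore vanishes almost everywhere, and $(C_m)$ follows by continuity.

Under the second assumption, $\mathbb E[U_r\mid S_n]=c_r\overline X$ for some $c_r$, because $U_r$ is linear in the order statistics. Multiply by $e^{-zS_n}$ and take expectations.

Finally, $J_2(z)\le\mathbb P_z(X>0)$. If $F$ has an atom at zero, this tends to zero as $z\to\infty$, whereas $c_2>0$. ∎

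**Proposition 2.2.** Suppose that $(C_m)$ holds and $G\ge\delta>0$. Then the abscissa of convergence $z_0$ of $L$ is finite. For all $z>z_0$ and $2\le r\le m$,

$$
J_r(z)=c_r,\qquad c_2/2\le (z-z_0)\mu(z)\le 2c_2/\delta^2 .
$$

*Proof.* Condition $(C_m)$ reads $\mathbb E[X_{1:r}e^{-zS_r}]=(c_r/r)\mathbb E[S_re^{-zS_r}]$. This extends analytically to $\Re z>z_0$. Differentiating the case $r=2$ gives

$$
\mathbb E_z[X_{1:2}S_2^k]=\tfrac12c_2\,\mathbb E_z[S_2^{k+1}],\qquad k\ge1. \tag{2.2}
$$

Let $v=\operatorname{Var}_z(X)/\mu(z)^2=(1/\mu)'(z)$. Since $X_1X_2\le X_{1:2}S_2\le2X_1X_2$, the case $k=1$ gives $1\le c_2(v+2)\le2$. The Cauchy–Schwarz inequality gives $v\ge2G^2$. Hence

$$
\delta^2/2\le c_2(1/\mu)'(z)\le2. \tag{2.3}
$$

As $1/\mu$ is positive, $z_0$ is finite.

Put $d_k=\mathbb E_z[X^{k+1}]/k!$. By (2.2), $c_2kd_k\le2\sum_{i+j=k-1}d_id_j$, so $d_k\le\mu(z)\{2\mu(z)/c_2\}^k$ by induction. Thus $z-z_0\ge c_2/\{2\mu(z)\}$. In particular $1/\mu(z)\to0$ as $z\downarrow z_0$, and integrating (2.3) completes the proof. ∎

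## 3. Approximation by gamma populations

We shall derive a contradiction from the following assumption, which stays in force until the end of the proof of Theorem 6.1.

> For some $\delta>0$ and each $m$ in a sequence tending to infinity, there is a non-gamma population that satisfies $(C_m)$ and has $G\ge\delta$.

Dependence on $m$ is suppressed, and we pass to subsequences freely. All estimates are for sufficiently large $m$. Constants do not depend on $m$, on the frequencies, or on the parameter $\lambda$ introduced below. We write $\widehat f(t)=\int e^{-itx}f(dx)$ and $\langle t\rangle=1+|t|$.

The Gini coefficient of a gamma law of shape $\alpha$ is

$$
\mathcal G(\alpha)=\frac{\Gamma(\alpha+1/2)}{\sqrt\pi\,\Gamma(\alpha+1)}.
$$

It satisfies $\mathcal G(0)=1$, $\mathcal G(\infty)=0$ and $\mathcal G'<0$ on $[0,\infty)$. Define $\alpha$ by $\mathcal G(\alpha)=G$. We may assume that $\alpha\to\alpha_*\in[0,\infty)$. Note that $c_2=1-G\asymp\alpha$. Let $g$ be the $\operatorname{Gamma}(\alpha,1)$ density and $\bar g$ its survival function.

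Put $\nu(dx)=e^{-z_0x}F(dx)$. From now on $L$ and $\mu(\cdot)$ refer to $\nu$, so that $z\mu(z)\asymp\alpha$ for all $z>0$. For $\lambda>0$, let $p_\lambda$ be the law of $\lambda X$ when $X$ has law $e^{-\lambda x}\nu(dx)/L(\lambda)$. Set

$$
L_\lambda(z)=\frac{L(\lambda z)}{L(\lambda)},\qquad
\varphi_\lambda(t)=\widehat p_\lambda(t)=L_\lambda(1+it),\qquad
u_\lambda(x)=\frac{p_\lambda((x,\infty))}{\alpha}.
$$

Replacing $\nu$ by $e^xp_\lambda(dx)$ preserves the conclusions of Proposition 2.2. So any chosen $\lambda$ may be moved to $1$, with $L(1)=1$. Finally, put

$$
u(x)=\frac{\bar g(x)}\alpha=\frac1{\Gamma(\alpha+1)}\int_x^\infty y^{\alpha-1}e^{-y}dy,
$$

and let $u_*$ be the last expression with $\alpha_*$ in place of $\alpha$. With integrals over $(0,\infty)$,

$$
\frac{\int u_\lambda^r}{\int u_\lambda}=c_r\alpha^{1-r}\quad(2\le r\le m),\qquad \int u=1,\qquad \int u^2=\frac{c_2}\alpha. \tag{3.1}
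$$

**Proposition 3.1.** We have

$$
u_\lambda(x)\le C\{1+\log_+(1/x)\}e^{-x/2}, \tag{3.2}
$$

and $u_\lambda\to u_*$ pointwise as $m\to\infty$, for every choice of $\lambda=\lambda(m)$.

*Proof.* Take $\lambda=1$ and $L(1)=1$. Then $|\log L(z)|\le C\alpha|\log z|$ and

$$
\Lambda(z):=\alpha^{-1}\int ye^{-zy}\nu(dy)\asymp L(z)/z .
$$

Taking $z=1/x$ gives $\nu([x,2x])\le C\alpha$ for $x\le1$. Taking $z=1/2$ gives $u_1(x)\le Ce^{-x/2}$ for $x\ge1$. This proves (3.2).

Every subsequence has a further subsequence along which $\nu/\alpha\to\nu_*$ vaguely on $(0,\infty)$, $L\to L_*>0$, and $\Lambda(z)\to\Lambda_*(z)=\int ye^{-zy}\nu_*(dy)$. For fixed $z$, the functions $u_z$ then converge almost everywhere to

$$
\tilde u_z(x)=L_*(z)^{-1}\int_{(x/z,\infty)}e^{-zy}\nu_*(dy).
$$

By (3.1) and (3.2), the ratio $\int\tilde u_z^r/\int\tilde u_z$ is independent of $z$ for every $r$. These ratios are the moments of $\tilde u_z$ under the probability measure proportional to $\tilde u_z\,dx$. By (3.2) its distribution has an exponential moment, so the moments determine it. Hence the monotone functions $\tilde u_z$ are dilations of one another.

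It follows that the probability measures $ye^{-zy}\nu_*(dy)/\Lambda_*(z)$ have a common coefficient of variation. Equivalently, $\Lambda_*/\Lambda_*'$ is affine. Since $\Lambda_*(z)\ge1/(Cz)$ for $z\le1$, we get $\Lambda_*(z)=Az^{-1-s}$ with $A>0$ and $s\ge0$.

If $\alpha_*>0$, the relations $-L_*'=\alpha_*\Lambda_*$ and $L_*\asymp z\Lambda_*$ force $s>0$ and $L_*(z)=z^{-s}$. The case $r=2$ of (3.1) gives $\mathcal G(s)=\mathcal G(\alpha_*)$, so $s=\alpha_*$. If $\alpha_*=0$, then $L_*=1$, $s=0$ and $\tilde u_1=Au_*$, and (3.1) gives $A=1$. In both cases $\tilde u_1=u_*$, which is continuous. ∎

Define the deviations from the gamma law by

$$
W_\lambda=\alpha(u_\lambda-u),\qquad \varepsilon=\sup_\lambda\|W_\lambda\|_2,\qquad N=\alpha/\varepsilon,
$$

$$
E_\lambda(z)=L_\lambda(z)-z^{-\alpha},\qquad \mathcal E(t)=\sup_\lambda|E_\lambda(1+it)|.
$$

We have $\varepsilon>0$ because $F$ is not gamma, and $N\to\infty$ by Proposition 3.1. Integration by parts and Plancherel's theorem give

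$$
E_\lambda(1+s)=-s\int_0^\infty e^{-sx}W_\lambda(x)\,dx,\qquad
\int_{\mathbb R}\frac{|E_\lambda(1+it)|^2}{t^2}dt=2\pi\|W_\lambda\|_2^2 . \tag{3.3}
$$

In particular $|E_\lambda(b)|\le\varepsilon$ for $1\le b\le2$. Since $L_\lambda(bz)=L_\lambda(b)L_{\lambda b}(z)$, we obtain, for all $b>0$,

$$
E_\lambda(bz)=L_\lambda(b)E_{\lambda b}(z)+E_\lambda(b)z^{-\alpha},\qquad
|\log\{b^\alpha L_\lambda(b)\}|\le C\varepsilon(1+|\log b|). \tag{3.4}
$$

Using (3.3), then (3.4) with $b=2$, and then Cauchy's estimate, we find

$$
|E_\lambda(1+it)|+|E_\lambda'(1+it)|\le C\varepsilon\langle t\rangle. \tag{3.5}
$$

We also use Wiener's inequality, valid for every characteristic function $\varphi$:

$$
\int_{|t|\ge\tau}\frac{|\varphi(t)|^2}{t^2}dt\le\frac C{\tau^2}\int_{-\tau}^{\tau}|\varphi(t)|^2dt. \tag{3.6}
$$

Indeed, $|\varphi|^2$ is a characteristic function and the triangle function has a non-negative Fourier transform. Hence $\int(1-|t-s|/\tau)_+|\varphi(t)|^2dt$ is largest at $s=0$, and summing over translates gives (3.6).

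Sections 4 and 5 prove that the deviation does not escape to high frequencies:

$$
\lim_{K\to\infty}\ \limsup_{m\to\infty}\ \varepsilon^{-2}\sup_\lambda\int_{|t|\ge K}\frac{|E_\lambda(1+it)|^2}{t^2}dt=0. \tag{T}
$$

It suffices to find $\tau_1=\tau_1(m)$ such that $\mathcal E(t)\le C\varepsilon t^{1/4}$ on $[1,\tau_1]$ and the integral over $|t|\ge\tau_1$ is $o(\varepsilon^2)$, uniformly in $\lambda$. We call that integral the *tail beyond $\tau_1$*.

## 4. Frequency bounds from the Gini index

Fix $\lambda$, omit it from the notation when convenient, and let $z=1+it$. Put

$$
T(x,t)=\int_{(x,\infty)}e^{-ity}p_\lambda(dy).
$$

The analytic continuation of $(C_m)$ is

$$
\int_0^\infty T(x,t)^r\,dx=-c_rL_\lambda(z)^{r-1}L_\lambda'(z),\qquad 2\le r\le m. \tag{4.1}
$$

Let $T_0$ be the corresponding function for $g$. It satisfies (4.1) with $z^{-\alpha}$ in place of $L_\lambda$ and with constants $c_r^0$, where $c_2^0=c_2$. Rotating the contour gives

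$$
T_0(x,t)=\frac{e^{-zx}}{z\Gamma(\alpha)}\int_0^\infty(x+y/z)^{\alpha-1}e^{-y}dy. \tag{4.2}
$$

Since $(x+y)/|z|\le|x+y/z|\le x+y$, we have $|T_0|\le|z|^{-\beta}\bar g$, where $\beta=\min(\alpha,1)$.

Regard $T_0$ and $D=T-T_0$ as functions of $x>0$, and let $t\ge1$. Then

$$
\widehat D(h)=\frac{E(z)-E(z+ih)}{ih},
$$

and $\widehat T_0$ has the same form with $z^{-\alpha}$ in place of $E$. Define the non-increasing function $Y$ by

$$
Y(t)^2=\sup_\lambda\int_{\mathbb R}\frac{|E_\lambda(1+i\xi)|^2}{t^2+\xi^2}d\xi\le2\pi\varepsilon^2 .
$$

The $L^2$ norm of $\widehat D$ on $|h|\ge t/2$ is at most $C\{t^{-1/2}|E(z)|+Y(t)\}$. Consequently,

$$
\|D\|_2\le C\sup_{|h|\le t/2}(|E|+|E'|)(z+ih)+CY(t). \tag{4.3}
$$

The $L^2$ norm of $\widehat T_0$ is $O(\alpha t^{-\alpha-1/2})$ on $|h|\le t/2$ and $O(\alpha t^{-\beta})$ on $\mathbb R$. Subtract the two equations (4.1) with $r=2$, and estimate $\int T_0D$ by Parseval's identity, splitting at $|h|=t/2$. This gives

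$$
\Big|c_2\{z^{-\alpha}+E(z)\}E'(z)+\int_0^\infty D^2dx\Big|
\le C\alpha t^{-\beta}\big\{t^{-1/2}(\|D\|_2+|E(z)|)+Y(t)\big\}. \tag{4.4}
$$

**Proposition 4.1.** There are constants $\gamma,t_0,C$ such that, for $s\ge\tau\ge t_0$,

$$
\mathcal E(s)\le C(s/\tau)^\gamma\Big\{\sup_{[\tau/8,\tau]}\mathcal E+f(\tau)\Big\},
$$

where

$$
f(\tau)=\begin{cases}\varepsilon\tau^{\alpha-\beta},&\alpha_*\le1,\\[2pt]
\tau^{-\min(\alpha,3/2)}+\{Y(\tau)/\tau\}^{1/2}+Y(\tau),&\alpha_*>1.\end{cases}
$$

*Proof.* We take $\gamma$ large, and then $t_0$ large in terms of $\gamma$. Until $\gamma$ is fixed, implied constants are independent of it.

Since $\mathcal E\le2$, the supremum of $s^{-\gamma}\mathcal E(s)$ over $s\ge\tau/8$ is finite. So we can choose $\lambda$, $t\ge\tau/8$ and $A$ such that

$$
\mathcal E(s)\le A(s/t)^\gamma\quad(s\ge\tau/8),\qquad |E_0|\ge A/2,\quad\text{where }E_0=E_\lambda(1+it).
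$$

If $t\le\tau$, the result follows. Otherwise it suffices to show $A\le Cf(t)$, because $t^{-\gamma}f(t)$ is non-increasing. We may therefore assume that $A\ge Y(t)$ and $A\ge8^\gamma\varepsilon t^{-\alpha}$.

By (3.4), $|E(b+is)|\le CA\{s/(bt)\}^\gamma$ for $|b-1|\le1/2$ and $s\ge t/4$. Hence

$$
\Phi(w)=e^{\gamma w}E(1+it+w)
$$

is $O(A)$ for $|\Re w|\le\gamma^{-1/2}$ and $|\Im w|\le t/\gamma$. Cauchy's estimate gives $\Phi'(ih)=O(\gamma^{1/2}A)$ for $|h|\le t/(2\gamma)$. At the points $z_+=1+it$ and $z_-=z_++i\pi/\gamma$ we obtain

$$
E(z_\pm)=\pm E_0+O(\gamma^{-1/2}A),\qquad E'(z_\pm)=\mp\gamma E_0+O(\gamma^{1/2}A).
$$

At either point,

$$
\widehat D(h)-E(z_\pm)\frac{1-e^{-i\gamma h}}{ih}=O\big(A\min\{\gamma^{1/2},|h|^{-1}\}\big),\qquad |h|\le t/(4\gamma).
$$

On the remaining range, the left side has $L^2$ norm at most $C_\gamma At^{-1/2}+CY(t)=O(A)$. Thus $\|D-E(z_\pm)\mathbf 1_{(0,\gamma)}\|_2=O(\gamma^{1/4}A)$, and

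$$
\int D^2=\gamma E_0^2+O(\gamma^{3/4}A^2).
$$

The expression inside the absolute value in (4.4), evaluated at $z_\pm$, is therefore

$$
\gamma E_0\,(GE_0\mp c_2z_+^{-\alpha})+O\big(\gamma^{3/4}A(A+\alpha t^{-\alpha})\big).
$$

Recall that $G\ge\delta$ and $c_2\asymp\alpha$. For one of the two signs, the first term has modulus at least $C^{-1}\gamma A(A+\alpha t^{-\alpha})$. Fixing $\gamma$ large enough, we conclude that

$$
A(A+\alpha t^{-\alpha})\le C\alpha t^{-\beta}\{t^{-1/2}A+Y(t)\}.
$$

If $\alpha_*\le1$, then $\alpha-\beta\le1/4$, and this gives $A\le C\varepsilon t^{\alpha-\beta}$ for large $t_0$. If $\alpha_*>1$, it gives $A\le C[t^{-3/2}+\{Y(t)/t\}^{1/2}]$. ∎

**Proposition 4.2.** If $\alpha_*\le1$, then (T) holds.

*Proof.* Fix a small $\kappa\in(0,1/8)$ and put $\tau_0=N^{1/(\alpha_*+2\kappa)}$. We claim that, for some constant $B$,

$$
\mathcal E(t)\le B\varepsilon t^\kappa,\qquad 1\le t\le\tau_0. \tag{4.5}
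$$

By (3.5), this holds on any fixed interval $[1,t_1]$ once $B$ is large. Suppose that $t_1\le t\le\tau_0$ and that it holds on $[1,t/2]$. The constants below do not depend on $B$ or $t_1$.

Proposition 4.1 gives $\mathcal E\le CB\varepsilon t^\kappa$ on $[0,4t]$. By (3.4), Cauchy's estimate and (4.3), the same bound holds for $\|D\|_2$ at frequencies $s\in[t/2,t]$. Also $Bt^{\alpha+\kappa}/N\to0$ uniformly for $t\le\tau_0$, so $|E(z)|\le|z|^{-\alpha}/2$ at these frequencies. Then (4.4) yields, for every $\lambda$,

$$
|E_\lambda'(1+is)|\le CB\varepsilon t^\kappa\big\{Bt^{\alpha+\kappa}/N+t^{-1/4}+1/B\big\}.
$$

Integrate $E_\lambda'$ from $1+it$ to $2+it$, using (3.4) and its derivative. Since $L_\lambda(2)\le1$,

$$
\begin{aligned}
\mathcal E(t)&\le\mathcal E(t/2)+C\varepsilon+C\sup_{\lambda,\ t/2\le s\le t}|E_\lambda'(1+is)|\\
&\le B\varepsilon t^\kappa\big\{2^{-\kappa}+Ct_1^{-1/4}+C/B+o(1)\big\}.
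\end{aligned}
$$

Choosing first $t_1$ and then $B$ large proves (4.5) by induction over dyadic intervals. It remains to bound the tail.

If $\alpha_*=0$, then (3.2) gives

$$
|\varphi_\lambda(t)-1|\le t\int_0^{2/t}\alpha u_\lambda\le C\alpha\log t\qquad(t\ge2),
$$

and likewise for $\widehat g$. Since $\tau_0\ge N^4$, the tail beyond $\tau_0$ is $o(\alpha^2N^{-2})=o(\varepsilon^2)$.

If $0<\alpha_*<1$, then (4.5) gives $|\varphi_\lambda(t)|\le C\langle t\rangle^{-\alpha}$ for $|t|\le\tau_0$. By (3.6), applied to $\varphi_\lambda$ and $\widehat g$, the tail beyond $\tau_0$ is $O(\tau_0^{-1-\alpha})$. This is $o(N^{-2})$ for small $\kappa$.

If $\alpha_*=1$, take $\tau_1=N^{1+\kappa}$. For small $\kappa$, Proposition 4.1 and (4.5) give $\mathcal E(t)\le C\varepsilon t^{1/4}$ on $[1,\tau_1]$. Hence $\int_{-\tau_1}^{\tau_1}|\varphi_\lambda|^2\le C$. By (3.6), the tail beyond $\tau_1$ is $O(\tau_1^{-2})=o(\varepsilon^2)$. ∎

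## 5. Frequency bounds from higher rank levels

Throughout this section $\alpha_*>1$, so $\varepsilon\asymp1/N$. Fix $0<\eta_0\le1/2$ with $1+2\eta_0<\alpha_*$. Extended by zero, $g$ is Hölder continuous of exponent $\eta_0$ on $\mathbb R$, uniformly in $m$. We write $O(\tau^{-\infty})$ for a quantity that is $O(\tau^{-k})$ for every $k$.

The letter $\sigma$ denotes a smooth function supported in $[1,2]$. Constants in estimates involving $\sigma$ are bounded by a multiple of some $C^k$ norm of $\sigma$. Fix one such function $\sigma_*\ge0$ with $\int\sigma_*(b)\,db/b=1$, and put $\sigma_b(y)=\sigma_*(y)e^{y-y/b}$. Writing $p_\lambda=\int\sigma_*(b\,\cdot)p_\lambda\,db/b$ and rescaling each piece gives

$$
\varphi_\lambda(t)=\int_0^\infty L_\lambda(b)\,\widehat{\sigma_bp_{\lambda b}}(t/b)\,\frac{db}b. \tag{5.1}
$$

The same formula holds for $\widehat g$, with $b^{-\alpha}$ and $g$ on the right. We have the following bounds, using (3.4).

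- For $b\ge1$, $L_\lambda(b)\le Cb^{-1-2\eta_0}$, $|E_\lambda(b)|\le C\varepsilon/b$, and $\sigma_b$ is bounded in every $C^k$.
- For $b\le1$, $L_\lambda(b)$ and $E_\lambda(b)/\varepsilon$ are $O(b^{-C})$, while $\sigma_b=O(e^{-1/(2b)})$ in every $C^k$.

In particular, for any $\kappa>0$ the range $b\le\tau^{-\kappa}$ contributes $O(\tau^{-\infty})$ to (5.1).

Consider the property

$$
\text{for some }\eta_1>0,\qquad |\varphi_\lambda(t)|\le C\langle t\rangle^{-1-\eta_1}\quad\text{for all }\lambda\text{ and }|t|\le N^\theta. \tag{$A_\theta$}
$$

The next proposition turns this weak decay into smoothness. After normalization, the part of $p_\lambda$ at a given frequency enters the $r$th equation with coefficient $r/(1-r)$. Up to small errors, much lower and much higher frequencies enter through a Laurent polynomial in $r$. A finite difference in $r$ separates the two.

**Proposition 5.1.** Assume $(A_\theta)$. For every $\theta'<\theta$ and $s>0$,

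$$
|\widehat{\sigma p_\lambda}(t)|\le C\langle t\rangle^{-s},\qquad |t|\le N^{\theta'}.
$$

*Proof.* Fix $\theta_1\in(\theta',\theta)$. Let $P(s)$ be the statement that, for every $\theta_2<\theta_1$,

$$
\|\widehat{\sigma p_\lambda}\|_{L^2[\tau,2\tau]}\le C\tau^{-s},\qquad 1\le\tau\le N^{\theta_2}.
$$

Convolving $(A_\theta)$ with $\widehat\sigma$ gives $P(1/2)$. We shall find $\eta>0$, independent of $s\ge1/2$, such that $P(s)$ implies $P(s+\eta/2)$. The proposition then follows from Sobolev's inequality, on applying $P(s)$ to $\sigma$ and $x\sigma$.

Assume $P(s)$, let $\tau\le N^{\theta_2}$ be large, and write $p=p_\lambda$ and $\varphi=\varphi_\lambda$.

*Step 1: Preliminary bounds.* We may take $\eta_1\le\eta_0$. Choose $\eta\le\eta_1/3$ so small that $(1+\eta)\theta_1<\theta$ and $\eta\theta_1\le\eta_1/3$. Rescaling and Cauchy's estimate give

$$
|\varphi(t)|+|\varphi'(t)|\le C\langle t\rangle^{-1-3\eta},\qquad |t|\le\tau^{1+\eta}. \tag{5.2}
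$$

Take a Schwartz probability density that is positive at zero and has Fourier support in $[-1,1]$. Let $q$ be the convolution of $p$ with this density at scale $\tau^{-1-\eta}$. On the frequencies involved, $\mathcal E(t)\le C\min\{\varepsilon\langle t\rangle,\langle t\rangle^{-1-\eta_1}\}$. Hence

$$
\|q-g\|_\infty\le C(\varepsilon^{\eta_1/3}+\tau^{-\eta_0})\le C\tau^{-\eta}.
$$

As $q$ is bounded and $p$ is positive, $p(I)\le C(|I|+\tau^{-1-\eta})$ for every interval $I$. The distribution functions of $p$ and $q$ therefore differ by $O(\tau^{-1-\eta})$. Thus, in the sense of distributions,

$$
p=g+f_1+f_2',\qquad \|f_1\|_\infty\le C\tau^{-\eta},\qquad \|f_2\|_\infty\le C\tau^{-1-\eta}. \tag{5.3}
$$

Fix $0<\kappa<\eta/(4s)$ with $(1+2\kappa)\theta_2<\theta_1$. Using smooth even frequency cutoffs at $\tau^{1-\kappa}$ and $\tau^{1+\kappa}$, split

$$
p=p_{\rm lo}+p_{\rm mid}+p_{\rm hi}.
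$$

By (5.2), $\|p_{\rm mid}\|_\infty\le C\tau^{-\eta}$.

We shall use (4.1) for $r\le r_1$, where $r_1$ is chosen below and depends only on $s,\eta,\kappa$. For a function $f(x)$ and a family $Z(x,t)$, put

$$
f^*(x)=\int\tau\langle\tau y\rangle^{-r_1-2}|f(x-y)|\,dy,\qquad
[Z](x)=\max_{i\le k}\,\sup_{t\asymp\tau}|(\tau\partial_t)^iZ(x,t)|.
$$

Our bounds for $[Z]$ hold for each fixed $k$ and each fixed compact range of $t/\tau$ in $(0,\infty)$. Fourier transforms of families are taken in $x$.

Two elementary estimates will be needed. For $\psi\in C_c^\infty(0,\infty)$, integration by parts in $\xi$ gives

$$
\Big|\iint e^{i\xi(x-y)}\psi(\xi/\tau)Z(y,\xi)\,d\xi\,dy\Big|\le C_k\int\tau\langle\tau(x-y)\rangle^{-k}[Z](y)\,dy. \tag{5.4}
$$

Sobolev's inequality in the second variable and Plancherel's theorem give, for $j\ge1$ and uniformly in $h$,

$$
\|\widehat Z(jt-h,t)\|_{L^2(t\asymp\tau)}\le\Big\|\sup_{t\asymp\tau}|\widehat Z(\cdot,t)|\Big\|_2\le C\|[Z]\|_2 . \tag{5.5}
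$$

Define the weight $\omega(x)=\{\tau^{-1}+\min(x_+,1)\}^\eta$. It satisfies $\omega\ge\tau^{-\eta}$, $g\le C\omega$ and $\omega(x+y)\le\langle\tau y\rangle\omega(x)$. In particular $\|\omega^jf^*\|_2\le C\|\omega^jf\|_2$ for $0\le j\le r_1$.

Let $\chi$ be smooth, equal to one near $1$, and supported within $1/(2r_1)$ of $1$. Put

$$
M(v)=\frac{1-\chi(v)}{1-v}.
$$

Let $M_t$ and $\chi_t$ be the Fourier multipliers with symbols $M(\xi/t)$ and $\chi(\xi/t)$, and set $U(\cdot,t)=M_tp$. The kernel of $M_1$ has integral one, is smooth apart from a jump at zero, and decays rapidly with its derivatives. Applying $t\partial_t$ produces kernels of the same kind with integral zero. Therefore, using (5.3) for the first bound,

$$
[U-g]\le C\tau^{-\eta},\qquad [M_tp_{\rm mid}]+[\chi_tp]\le Cp_{\rm mid}^*. \tag{5.6}
$$

*Step 2: Removing the frequencies near $t$.* Put

$$
H_j(\xi,t)=\widehat{U^j}(\xi,t),\qquad \Omega_j(t)=H_j(jt,t).
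$$

Then $\Omega_1=0$, because $M(1)=0$. We prove by induction that

$$
\|\Omega_r\|_{L^2(t\asymp\tau)}\le C\big\{\tau^{1/2-\eta r}+\tau^{-\eta}\|\omega^{r-2}p_{\rm mid}\|_2\big\},\qquad 2\le r\le r_1. \tag{5.7}
$$

Let $\zeta$ be smooth, zero on $(-\infty,-1]$ and one on $[0,\infty)$. Define

$$
V(x,t)=it\,\zeta(x)e^{itx}T(x,t),
$$

where $T(x,t)=\varphi(t)$ for $x\le0$. By (4.1) and (5.2),

$$
\widehat{V^r}(rt,t)=(it)^r\int\zeta^rT^rdx=O(\tau^{-\eta r}).
$$

Since $\partial_x(\zeta T)=\zeta'\varphi(t)-e^{-itx}p$,

$$
\widehat V(t+h,t)=\frac th\big\{\widehat{\zeta'}(h)\varphi(t)-\varphi(t+h)\big\}
=\widehat U(t+h,t)+\ell_t(h)+O(\tau^{-\infty}).
$$

Here $\ell_t(h)=\chi(1+h/t)\widehat V(t+h,t)$, and the error is measured in $L^1(dh)\cap L^\infty(dh)$. By (5.2), $|\ell_t(h)|\le C\tau^{-3\eta}/\langle h\rangle$. Thus $\sup_{t\asymp\tau}|\ell_t|$ is $O(\tau^{-\eta})$ in both $L^1$ and $L^\infty$. Expanding $V^r$ gives

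$$
\Omega_r(t)=-\sum_{j=1}^{r-1}\binom rj\int H_j(jt-h,t)\prod_{i=1}^{r-j}\frac{\ell_t(h_i)\,dh_i}{2\pi}+O(\tau^{-\eta r}), \tag{5.8}
$$

where $h=\sum h_i$ satisfies $|h|\le t/2$.

For the values $\xi=jt-h$ that occur, we can write

$$
H_j(\xi,t)=\Omega_j(\xi/j)+\frac{jt-\xi}\tau\,\widehat Z_j(\xi,t),\qquad [Z_j]\le C\tau^{-\eta}\omega^{j-1}. \tag{5.9}
$$

To see this, take a cutoff $\psi_1\in C_c^\infty(0,\infty)$ equal to one on the relevant range, and define

$$
\widehat Z_j(\xi,t)=\psi_1(\xi/\tau)\,\frac\tau j\int_0^1(\partial_tH_j)\big(\xi,\,vt+(1-v)\xi/j\big)\,dv .
$$

The bound in (5.9) follows from (5.4), because (5.6) gives $[\tau\partial_tU^j]\le C\tau^{-\eta}\omega^{j-1}$.

By Minkowski's inequality, the first term of (5.9) contributes at most $C\tau^{-\eta(r-j)}\|\Omega_j\|_{L^2(t\asymp\tau)}$ to the norm of (5.8). This is bounded by the right side of (5.7), by induction and $\tau^{-\eta}\le\omega$.

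In the second term, symmetry lets us replace the factor $jt-\xi=h$ by $(r-j)h_1$. We have

$$
h_1\ell_t(h_1)=t\,\chi(1+h_1/t)\big\{\widehat{\zeta'}(h_1)\varphi(t)-\varphi(t+h_1)\big\}.
$$

With $h'=h_2+\dots+h_{r-j}$, the integral over $h_1$ is therefore a bounded multiple of

$$
\varphi(t)\,\widehat{Z_j\zeta'}(jt-h',t)-\widehat{Z_j\,\chi_tp}\big((j+1)t-h',t\big)+O(\tau^{-\infty}).
$$

The first summand is $O(\tau^{-\eta(j+1)})$, since $\omega=\tau^{-\eta}$ on the support of $\zeta'$. By (5.5) and (5.6), the second has $L^2(dt)$ norm at most $C\tau^{-\eta}\|\omega^{j-1}p_{\rm mid}\|_2$. Integrating the remaining variables supplies a factor $C\tau^{-\eta(r-j-1)}$. Using $\tau^{-\eta}\le\omega$ once more proves (5.7).

*Step 3: A finite difference in $r$.* Fix $\psi\in C_c^\infty(0,\infty)$ equal to one on $[1/2,4]$. Define $p_\psi$ by $\widehat p_\psi(\xi)=\psi(\xi/\tau)\varphi(\xi)$, and put

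$$
\mathcal R_rZ(x)=\frac1{2\pi}\iint e^{i\xi(x-y)}\psi(\xi/\tau)Z(y,\xi/r)\,d\xi\,dy .
$$

The Fourier transform of $\mathcal R_rU^r$ is $\psi(\xi/\tau)\Omega_r(\xi/r)$, so (5.7) bounds its $L^2$ norm. Also,

$$
\mathcal R_r(M_tp_{\rm mid})=M(r)p_\psi=\frac{p_\psi}{1-r}.
$$

On the frequencies of $p_{\rm lo}$, expand $M(\xi/t)=(1-\xi/t)^{-1}$ in powers of $\xi/t$. On those of $p_{\rm hi}$, expand it in powers of $t/\xi$. Stop at an order $d_0$ with $\kappa d_0\ge s+2$. Using only $|\varphi|\le1$, we obtain

$$
U=Q+M_tp_{\rm mid}+R,\qquad Q(y,t)=\sum_{|l|\le d_0}t^lq_l(y),\qquad [R]\le C\tau^{-s-1},
$$

with bounded functions $q_l$. By (5.6), $[Q-g]\le C\tau^{-\eta}$.

Fix $x\in[1,2]$ and an integer $d_1$ with $\eta d_1\ge s+1$. Since $|g(y)-g(x)|\le C\tau^{-\eta}\langle\tau(x-y)\rangle$, the binomial theorem gives

$$
U(y,t)^r=\sum_{j<d_1}\binom rj g(x)^{r-j}\{Q(y,t)-g(x)\}^j+rg(x)^{r-1}M_tp_{\rm mid}(y)+R_x(y,t),
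$$

where

$$
[R_x](y)\le C\langle\tau(x-y)\rangle^{d_1}\{\tau^{-\eta}p_{\rm mid}^*(y)+\tau^{-s-1}\}.
$$

The operator $\mathcal R_r$ sends $t^lf(y)$ to $r^{-l}$ times a function independent of $r$. Applying it and using (5.4), we find

$$
\frac{\mathcal R_rU^r(x)}{g(x)^r}=\Pi_x(r)+\frac r{1-r}\,\frac{p_\psi(x)}{g(x)}+O\big(\tau^{-\eta}p_{\rm mid}^*(x)+\tau^{-s-1}\big). \tag{5.10}
$$

Here $\Pi_x$ is a Laurent polynomial in $r$ with exponents in $[-d,d]$, where $d=d_1(d_0+1)$.

Multiply (5.10) by $r^d$ and take the finite difference of order $2d+1$ over $r=r_0,\dots,r_1$, where $r_1=r_0+2d+1$. This annihilates $r^d\Pi_x(r)$. It does not annihilate $r^{d+1}/(1-r)$, which is $1/(1-r)$ plus a polynomial of degree $d$. If $\eta r_0\ge s+2$, then (5.7) gives

$$
\|p_\psi\|_{L^2[1,2]}\le C\big\{\tau^{-\eta}\|\omega^{r_0-2}p_{\rm mid}\|_2+\tau^{-s-1}\big\}. \tag{5.11}
$$

*Step 4: Closing the induction.* Split $p$ as in (5.1), according to whether $b\ge\tau^\kappa$.

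The part with $b\ge\tau^\kappa$ has mass at most one and is supported in $[0,2\tau^{-\kappa}]$. Its contribution to $p_{\rm mid}$ has $L^2$ norm $O(\tau)$ on $\mathbb R$ and $O(\tau^{-\infty})$ outside $|x|\le3\tau^{-\kappa}$. On that interval $\omega\le C\tau^{-\kappa\eta}$. So its contribution to $\|\omega^{r_0-2}p_{\rm mid}\|_2$ is $O(\tau^{-s})$ if $\kappa\eta(r_0-2)\ge s+2$. We fix $r_0$, and hence $r_1$, in this way.

For the other part, the range $b\le\tau^{-\kappa/2}$ is negligible. On the remaining range, $P(s)$ applies to the frequencies $\xi/b$, which have modulus at least a constant times $\tau^{1-2\kappa}$. Rescaling the $L^2$ norm contributes a factor $b^{1/2}$, and the integral in (5.1) still converges. This part therefore contributes $O(\tau^{-(1-2\kappa)s})$.

Since $2\kappa s<\eta/2$, (5.11) gives $\|p_\psi\|_{L^2[1,2]}\le C\tau^{-s-\eta/2}$. Finally, $\widehat{\sigma p}=\widehat{\sigma p_\psi}+O(\tau^{-\infty})$ on $[\tau,2\tau]$. This proves $P(s+\eta/2)$. ∎

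**Proposition 5.2.** Property $(A_2)$ holds.

*Proof.* By (3.5), $(A_{1/3})$ holds. Suppose that $(A_\theta)$ holds with $\theta\le2$. Let $0<\theta'<\theta$ and $\tau=N^{\theta'}$.

Proposition 5.1, used with an exponent between $\theta'$ and $\theta$, and (5.1) give $|\varphi_\lambda(t)|\le C\langle t\rangle^{-1-\eta_0}$ for $|t|\le\tau$. The same bound holds for $\mathcal E$. Combining it with (3.5), we get

$$
\int_0^\tau\mathcal E^2\le C\varepsilon^{1/2}\le C\tau^{-1/4}.
$$

With $Y=Y(\tau)$, Proposition 4.1 gives

$$
\mathcal E(t)\le C(t/\tau)^\gamma\{\tau^{-1-\eta_0}+(Y/\tau)^{1/2}+Y\},\qquad t\ge\tau. \tag{5.12}
$$

Put $\rho=\min\{\eta_0,1/(4\gamma+8)\}$. The integral of $\mathcal E^2$ over $[\tau,\tau^{1+\rho}]$ is then at most $C\tau^{3/2}(\tau^{-2}+Y^2)$. Applying (3.6) beyond $\tau^{1+\rho}$, we obtain

$$
Y^2\le C\big\{\tau^{-9/4}+\tau^{-1/2}(\tau^{-2}+Y^2)+\tau^{-2-2\rho}\big\}.
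$$

Hence $Y\le C\tau^{-1-\rho}$, and (5.12) improves to $\mathcal E(t)\le C(t/\tau)^\gamma\tau^{-1-\rho/2}$.

With $\rho'=\rho/(4\gamma+4)$, it follows that $\mathcal E(t)\le Ct^{-1-\rho/8}$ on $[\tau,\tau^{1+\rho'}]$. Thus $(A_{\theta'(1+\rho')})$ holds. Since $\rho'$ does not depend on $\theta$ or $\theta'$, finitely many repetitions give $(A_2)$. ∎

**Proposition 5.3.** If $\alpha_*>1$, then (T) holds.

*Proof.* Fix an integer $r\ge3$ with $(\alpha_*-1)(r-1)>2$, and first let $1\le t\le N^{1/(r+2)}$. By (3.5) and (4.3), $\|D\|_2\le C\varepsilon t$. Equation (4.1) at $t=0$ gives $c_r-c_r^0=O(\varepsilon)$. Subtracting the two equations (4.1), and using $|T|,|T_0|\le1$, we get

$$
\Big|\int_0^\infty T_0^{r-1}D\,dx\Big|\le C\{\varepsilon t^{1-\alpha(r-1)}+\varepsilon^2t^2\}\le C\varepsilon t^{-r}.
$$

Put $H(y)=\int_y^\infty T_0^{r-1}dx$. By Fubini's theorem, the integral on the left equals

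$$
H(0)E(z)-\int e^{-ity}H(y)\,(p_\lambda-g)(dy).
$$

The gamma equation of order $r-1$ gives $H(0)=O(t^{-\alpha(r-1)-1})$. With $\tilde H(y)=(r-1)z^re^{i(r-1)ty}H(y)$, it follows that

$$
\int e^{-irty}\tilde H(y)\,(p_\lambda-g)(dy)=O(\varepsilon). \tag{5.13}
$$

Let $\tilde T=(ze^{ity}T_0)^{r-1}$. By (4.2) and a second contour rotation, both $\tilde T$ and $\tilde H$ have the form

$$
\Gamma(\alpha)^{1-r}e^{-(r-1)y}\ \mathbb E\prod_{i=1}^{r-1}(y+\xi_i/z)^{\alpha-1},
$$

where the $\xi_i$ are positive random variables with exponential tails and a law independent of $t$. Each of the two functions equals $g(y)^{r-1}+O(e^{-y}/t)$. To check this, use the mean value theorem when $y\ge2\max\xi_i/t$. Otherwise, both the product and $y^{(\alpha-1)(r-1)}$ are $O((\max\xi_i/t)^{(\alpha-1)(r-1)})$.

Since $\tilde H'=(r-1)(it\tilde H-z\tilde T)$, the function $S=\tilde H-g^{r-1}$ satisfies $t|S|+|S'|\le Ce^{-y}$. Hence

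$$
\int e^{-irty}S\,d(p_\lambda-g)=\int_0^\infty(e^{-irty}S)'\,W_\lambda\,dy=O(\varepsilon).
$$

By (5.13), the Fourier transform of $g^{r-1}(p_\lambda-g)$ is $O(\varepsilon)$ for $r\le|\xi|\le rN^{1/(r+2)}$. Integration by parts shows that it is $O(\varepsilon\langle\xi\rangle)$ everywhere. Convolving with the transform of $\sigma g^{1-r}$ gives

$$
|\widehat{\sigma(p_\lambda-g)}(t)|\le C\varepsilon \tag{5.14}
$$

for $|t|\le N^{1/(r+2)}$. Propositions 5.1 and 5.2, with $s=r+2$, extend (5.14) to $|t|\le N^{7/4}$.

Subtracting the two versions of (5.1) now gives $\mathcal E(t)\le C\varepsilon$ for $|t|\le\tau_1=N^{3/2}$. Thus $\int_{-\tau_1}^{\tau_1}|\varphi_\lambda|^2\le C$. By (3.6), the tail beyond $\tau_1$ is $O(N^{-3})=o(\varepsilon^2)$. ∎

## 6. Characterization of gamma populations

**Theorem 6.1.** For every $\delta\in(0,1)$ there is an integer $m_\delta$ with the following property. Let $m\ge m_\delta$, and let $X$ be non-negative, with finite positive mean and Gini coefficient at least $\delta$. Then the following are equivalent.

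(a) $X$ has a gamma distribution.

(b) Every estimator $\widehat I_m$ is unbiased for every $n\ge m$.

(c) The $S$-Gini estimators of orders $2,\dots,m$ are unbiased on a common set $\mathcal N$ of sample sizes $n\ge m$ with $\sum_{n\in\mathcal N}1/n=\infty$.

(d) For some $n\ge m$, there are constants $b_k$ with $\mathbb E[X_{k:n}\mid S_n]=b_kS_n$ for $1\le k\le n$.

(e) The $S$-Gini indices of orders $2,\dots,m$ are unchanged by exponential tilting, that is, $(C_m)$ holds.

*Proof.* Vila and Saulo (2026) proved that (a) implies (b), and (b) clearly implies (c). For gamma samples the vector of proportions is independent of the sum, so (a) implies (d). By Proposition 2.1, each of (c) and (d) implies (e).

If (e) fails to imply (a) for arbitrarily large $m$, we are in the setting of Section 3. By Propositions 4.2 and 5.3, (T) holds. Rescale so that $\|W_1\|_2\ge\varepsilon/2$.

By (3.4), (3.5) and Montel's theorem, we may assume that

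$$
E_1(z)/\varepsilon\longrightarrow z^{-\alpha_*}\Psi(z)
$$

locally uniformly on $\Re z>0$, with $\Psi$ holomorphic. By (3.3) and (T), $\Psi$ is not identically zero. We shall show that it must vanish.

By (3.4), $\Psi(1)=0$ and $|\Psi(\lambda)|\le C(1+|\log\lambda|)$ for $\lambda>0$. Moreover, for each fixed $\lambda$,

$$
E_\lambda(z)/\varepsilon\longrightarrow z^{-\alpha_*}\{\Psi(\lambda z)-\Psi(\lambda)\}.
$$

The functions $W_\lambda/\varepsilon=N(u_\lambda-u)$ are bounded in $L^2$, and by (3.3) their Laplace transforms converge. So they converge weakly to some $w_\lambda\in L^2(0,\infty)$. Their integrals $-E_\lambda'(1)/\varepsilon$ converge to $d_\lambda=-\lambda\Psi'(\lambda)$.

Fix $r\ge2$. By Proposition 3.1, $\sum_{i=0}^{r-1}u_\lambda^iu^{r-1-i}\to ru_*^{r-1}$ strongly in $L^2$. Hence (3.1) gives

$$
N\Big(c_r\alpha^{1-r}-\int u^r\Big)\longrightarrow r\int w_\lambda u_*^{r-1}-d_\lambda\int u_*^r
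=r\int(w_\lambda+d_\lambda xu_*')\,u_*^{r-1}. \tag{6.1}
$$

The left side does not depend on $\lambda$, and it is zero when $r=2$.

The functions $u_*^j$, $j\ge1$, span a dense subspace of $L^2(0,\infty)$. Indeed, suppose $w$ is orthogonal to them. The image of the signed measure $wu_*\,dx$ under the strictly decreasing map $u_*$ has an exponential moment, and all its moments vanish. Hence $w=0$.

It follows from (6.1) that $w_\lambda+d_\lambda xu_*'$ is independent of $\lambda$. Take its Laplace transform at $z-1$ and multiply by $-(z-1)z^{\alpha_*}$. This shows that

$$
\Psi(\lambda z)-\Psi(\lambda)-\lambda\Psi'(\lambda)(1-1/z)
$$

is independent of $\lambda$. Differentiating twice at $z=1$, we find that $\lambda^2\Psi''+2\lambda\Psi'$ is constant. Therefore

$$
\Psi(\lambda)=A_0+A_1/\lambda+A_2\log\lambda .
$$

The logarithmic bound gives $A_1=0$, and $\Psi(1)=0$ gives $A_0=0$. Hence $w_1=-A_2\,\partial_\alpha\bar g|_{\alpha=\alpha_*}$ and $d_1=-A_2$.

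Since $\bar g=\alpha u$ and $1-\mathcal G(\alpha)=\alpha\int u^2$, the case $r=2$ of (6.1) becomes

$$
0=-A_2\,\partial_\alpha\Big(\alpha\int u^2\Big)\Big|_{\alpha=\alpha_*}=A_2\,\mathcal G'(\alpha_*).
$$

Thus $A_2=0$ and $\Psi\equiv0$, a contradiction. ∎

**Remark 6.2.** For positive $X$, condition (b) says that the bias factors of Vila and Saulo (2026),

$$
\Delta_{n,r}=\mathbb E[X_{r:r}/\overline X]-\mathbb E[X_{r:r}]/\mu,
$$

vanish for $2\le r\le m\le n$. So when $G\ge\delta$, the absence of bias at the first $m_\delta$ rank levels implies its absence at every rank level.

For light-tailed populations, any infinite set of sample sizes is enough.

**Corollary 6.3.** Suppose that $X$ is not gamma, $G\ge\delta$, and $\mathbb E[e^{sX}]<\infty$ for some $s>0$. Then the bias of some $S$-Gini estimator of order at most $m_\delta$ is asymptotic to $Bn^{-k}$, with $B\ne0$ and $k$ a positive integer.

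*Proof.* By Theorem 6.1, some $J_r$ with $r\le m_\delta$ is non-constant. The bracket in (2.1) is then bounded, extends analytically across $v=1$, and has a zero of finite order $k\ge1$ there. The claim follows from $\int_0^1(1-v)^knv^{n-1}dv\sim k!\,n^{-k}$. ∎

Although the order can be bounded, the sample size cannot.

**Proposition 6.4.** Let $g$ be a gamma density and $n_0\ge2$. There are non-gamma densities $f$, with $f/g$ arbitrarily close to one in the uniform norm, for which every $\widehat I_m$ is unbiased whenever $2\le m\le n\le n_0$.

*Proof.* Take $g$ of shape $\alpha$ and rate one, and consider densities proportional to $(1+\psi)g$ with $\psi$ small in $L^\infty$. Let $B_{n,r}(\psi)$ be the bias of the $S$-Gini estimator of order $r$, for $2\le r\le n\le n_0$. These are smooth functions of $\psi$ that vanish at zero.

It suffices to show that their derivatives at zero are linearly independent. The implicit function theorem then gives a manifold of common zeros of finite codimension, which contains arbitrarily small non-constant $\psi$. The resulting densities are not gamma, because the ratio of two distinct gamma densities is never bounded away from both zero and infinity.

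Each derivative has the form $\psi\mapsto\int\psi hg$, with $h$ of at most linear growth. So we may evaluate it at $\psi(x)=x^s$, $s>0$. The derivative of $J_r(0)$ in this direction is

$$
\phi_r(s)=\int x^sh_r(x)g(x)\,dx,\qquad h_r(x)=-\frac r\alpha\int_x^\infty\bar g^{\,r-1}+\text{an affine function of }x.
$$

By scale invariance, the derivative of $J_r(z)$ is $(1+z)^{-s}\phi_r(s)$. By (2.1), the derivative of $B_{n,r}$ is therefore $s\phi_r(s)/(n\alpha+s)$.

A non-trivial linear relation would give polynomials $P_r$, not all zero, with $\sum_rP_r(s)\phi_r(s)=0$. By uniqueness of the Mellin transform,

$$
\sum_rP_r(\mathcal D)(h_rg)=0,\qquad\text{where }\mathcal Dw=-(xw)'.
$$

The affine parts contribute a polynomial times $g$. If $P_r\ne0$, the rest of the $r$th term is asymptotic, as $x\to\infty$, to a non-zero multiple of $x^{\deg P_r}g(x)^r$. These terms have different exponential rates and cannot cancel. ∎

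## 7. Concluding remarks

Exact unbiasedness of the linear order-statistic estimators of one sufficiently high order is a defining property of gamma populations. The order depends only on a lower bound for the Gini coefficient, and the only other requirement is a finite mean. The same conclusion follows from linear regression of the order statistics on the sum in one sufficiently large sample.

Two questions are left open. The compactness argument gives no numerical value for $m_\delta$, so we do not determine the smallest order that works. We also do not know whether one order serves for all $\delta$. The lower bound on $G$ keeps both the shape parameter and the exponent $\gamma$ of Proposition 4.1 bounded, and removing it would require a separate analysis of the Gaussian limit $\alpha\to\infty$.
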